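\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar{x}}
\def\lm{\lambda}
\def\Ker{\operatorname{Ker}}
\def\Im{\operatorname{Im}}
\def\dom{\operatorname{dom}}
\def\vol{\operatorname{vol}}
\def\dist{\operatorname{dist}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cK{\mathcal{K}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\title{\bf Solution uniqueness via the radial cone\\ for structured families of operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
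\maketitle

{\small\noindent{\bf Abstract.} Fadili, Nghia, and Phan showed that a solution of a convex regularized problem is unique exactly when a radial cone meets the kernel of the measurement operator only at zero. We prove that, for almost every member of a smooth definable family of operators, the kernel can be replaced by an explicit subset, simultaneously for all data. This subset is often trivial. As a result, almost every Toeplitz matrix gives uniqueness at every solution with a nonzero dual certificate, whatever the convex regularizer. Generic rank-one measurements make every nuclear norm solution unique and strong. We also characterize the families that give uniqueness for all definable regularizers. For $m\times n$ operators, the least number of parameters of such a family is the least $p$ for which there is a nonsingular bilinear map $\R^m\times\R^{n-m}\to\R^p$.\par}

\section{Introduction}

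A signal in $\R^n$ is often known only through $m$ linear measurements $b$, taken by an operator $\Phi:\R^n\to\R^m$. When $m<n$, these do not determine the signal. One then chooses a convex regularizer $g$ and solves
\begin{equation}\label{P}
\min_{x\in\R^n}\quad g(x)\quad\mbox{subject to}\quad \Phi x=b,
\end{equation}
or, in the presence of noise and with a strictly convex loss $f$,
\begin{equation}\label{CP}
\min_{x\in\R^n}\quad f(\Phi x)+g(x).
\end{equation}
Either problem identifies a signal only if its solution is unique. Fadili, Nghia, and Phan \cite[Theorems~3.1 and~4.5]{FNP} proved that a solution $\ox$ with a dual certificate $y=\Phi^*\lm\in\partial g(\ox)$ is unique if and only if
\begin{equation}\label{old}
\Ker\Phi\cap\cR_{\partial g^*(y)}(\ox)=\{0\},
\end{equation}
where $\cR$ denotes the radial cone. Earlier versions treat the nuclear norm \cite{LPB} and gauges \cite{HKS}; see \cite{HP} for another criterion. The theorem has since been extended to composite regularizers \cite{NPVV}, and uniqueness for all nearby data has been related to Lipschitz stability \cite{N}. Condition \eqref{old} involves the whole kernel and has to be tested at each solution. For the nuclear norm, the test in \cite{FNP} is a nonconvex program.

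It is known that the test can be skipped for some regularizers if all $mn$ entries of $\Phi$ are generic. Almost every matrix gives uniqueness for all data in the case of the $\ell_1$ norm \cite{CT,T} and of any polyhedral norm \cite{ST}. For a general norm this follows from the theorems of Ewald, Larman, and Rogers \cite{ELR} and Zalgaller \cite{Z} on segments in convex surfaces; see also \cite{LR,PZ}. However, convolutions, column rescalings of a given matrix, and rank-one measurements form null sets of operators. A theorem about almost every matrix says nothing about them.

\paragraph{Contributions} Let $\Phi=\Phi_t$ belong to a family with parameter $t\in\R^p$. Theorem~\ref{main} shows that for almost every $t$, and for all data at once, \eqref{old} can be weakened to
\begin{equation}\label{new}
\big\{w\in\Ker\Phi_t\;\big|\;\nabla_t\la\lm,\Phi_tw\ra=0\big\}\cap\cR_{\partial g^*(y)}(\ox)=\{0\}
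\end{equation}
when $g$ is definable, for instance semialgebraic. Thus each parameter supplies one more linear equation. For an arbitrary closed convex $g$, one must also test the kernel directions in an explicit cone that does not depend on $g$. A constant family gives back \eqref{old}. The gain concerns almost every member of a family, and not one prescribed operator. It has three main consequences.
\begin{itemize}
\item For the nuclear norm, any linear map $\Psi$, and almost every matrix $A$, all solutions for the operator $X\mapsto\Psi(AX)$ are unique and strong (Corollary~\ref{nuc}). This covers any number of generic rank-one measurements. The nondegeneracy assumption used in \cite{FNP} to pass from unique to strong solutions is not needed.
\item A family of surjective operators gives uniqueness for all definable norms if and only if the bilinear map in \eqref{new} is nonsingular for almost every $t$ (Theorem~\ref{class}). This determines the least possible number of parameters (Corollary~\ref{least}).
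\item Toeplitz matrices, and column rescalings of a matrix with nonzero maximal minors, satisfy \eqref{old} almost surely at all nonzero certificates, for every closed convex $g$ (Theorem~\ref{struct}). Hence $n-1$ random numbers can replace $mn$. When $\binom{n-2}{m-1}$ is odd, no smaller number works.
\end{itemize}

\section{Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm and $g:\R^n\to\R\cup\{\infty\}$ is proper, lower semicontinuous (l.s.c.), and convex, with conjugate $g^*$. The set $\partial g^*(y)=\{x\,|\,y\in\partial g(x)\}$ is closed and convex. Its {\em radial cone} at a point $\ox\in\partial g^*(y)$ and its {\em parallel subspace} are
\[
\cR_{\partial g^*(y)}(\ox)=\R_+(\partial g^*(y)-\ox)\qquad\mbox{and}\qquad \cP(y)=\R_+(\partial g^*(y)-\partial g^*(y)).
\]
The first is contained in the second. We put $\cP(y)=\{0\}$ if $\partial g^*(y)$ is empty.

The loss $f$ is proper and convex, and it is differentiable and strictly convex on ${\rm int}(\dom f)$. A {\em multiplier} of a solution $\ox$ of \eqref{P} or \eqref{CP} is a vector $\lm$ with $y=\Phi^*\lm\in\partial g(\ox)$. For \eqref{CP} we also require $\Phi\ox\in{\rm int}(\dom f)$ and $\lm=-\nabla f(\Phi\ox)$. A multiplier exists for \eqref{P} if $g$ is finite, and for \eqref{CP} if $\Phi\ox\in{\rm int}(\dom f)$. The next lemma is the criterion of \cite{FNP} in the form we use.

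\begin{Lemma}[Solution set]\label{sol}
If $\ox$ solves \eqref{P} or \eqref{CP} with multiplier $\lm$ and $y=\Phi^*\lm$, then the solution set is $\partial g^*(y)\cap(\ox+\Ker\Phi)$. In particular, $\ox$ is unique if and only if \eqref{old} holds.
\end{Lemma}
\begin{proof}
The objective of \eqref{CP} at $x$ exceeds its value at $\ox$ by
\begin{equation}\label{gap}
\big[g(x)-g(\ox)-\la y,x-\ox\ra\big]+\big[f(\Phi x)-f(\Phi\ox)+\la\lm,\Phi(x-\ox)\ra\big].
\end{equation}
Both brackets are nonnegative. The first vanishes exactly on $\partial g^*(y)$. By strict convexity near $\Phi\ox$, the second vanishes exactly when $\Phi x=\Phi\ox$. For a feasible point of \eqref{P}, the excess is the first bracket alone.
\end{proof}

A solution $\ox$ is {\em strong} if the objective exceeds its minimum by at least $c\|x-\ox\|^2$ at all feasible $x$ near $\ox$, for some $c>0$. The function $g$ has {\em quadratic growth} at $\ox$ for $y$ if the first bracket in \eqref{gap} is at least $c\dist(x;\partial g^*(y))^2$ near $\ox$, for some $c>0$.

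{\em Definable} refers to a fixed o-minimal structure on the real field, and may be read as ``semialgebraic''. We use the following standard facts \cite{DM}.
\begin{itemize}
\item[(D1)] Sets described by first-order formulas in definable sets are definable. In a definable family, the dimension of the fibers is a definable function. The dimension of the total set is at most that of the base plus the largest fiber dimension.
\item[(D2)] A definable subset of $\R^p$ with empty interior has Hausdorff dimension at most $p-1$.
\item[(D3)] A definable family of nonempty sets has a definable selection.
\item[(D4)] For each $k\ge1$, the domain of a definable map splits into finitely many definable $C^k$ manifolds, on each of which the map is $C^k$ and has constant rank.
\end{itemize}

A bilinear map $\beta:\R^r\times\R^s\to\R^p$ is {\em nonsingular} if $\beta(u,v)\ne0$ whenever $u\neq0$ and $v\ne0$. The least $p$ for which such a map exists is denoted by $r\#s$; see \cite[Chapter~12]{DS}. Hopf \cite{H} proved that its existence forces $\binom pj$ to be even for $p-s<j<r$. Moreover, $r\#r=r$ exactly for $r\in\{1,2,4,8\}$ \cite{BM}.

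\section{Solution uniqueness along a family of operators}

\subsection{General regularizer}

A {\em family} is a definable $C^2$ map $t\mapsto\Phi_t\in\R^{m\times n}$ on a nonempty open set $T\subset\R^p$, $p\ge1$. For $\lm\in\R^m$ and $y,w\in\R^n$, define
\[
\beta_t(\lm,w)=\nabla_t\la\lm,\Phi_tw\ra\in\R^p,\qquad T(y,w)=\{t\in T\,|\,y\in\Im\Phi_t^*,\ \Phi_tw=0\}.
\]
Let $\nu(y,w)\le n$ be the number of indices $i$ with $(y_i,w_i)\ne(0,0)$. With $y=\Phi_t^*\lm$, put
\begin{align}
\cK_t(\lm)&=\{w\in\Ker\Phi_t\,|\,\beta_t(\lm,w)=0\},\label{K}\\
\cE_t(\lm)&=\{w\in\Ker\Phi_t\setminus\{0\}\,|\,\dim T(y,w)\ge p-\nu(y,w)+2\}.\label{E}
\end{align}
Neither set depends on $g$. To interpret the second, let $y$ and $w$ be nonzero and orthogonal. Among all $m$-dimensional subspaces, $m<n$, those containing $y$ and orthogonal to $w$ have codimension $n-1$. When $\nu(y,w)=n$, the cone $\cE_t(\lm)$ thus records the pairs that the family meets more often than this count predicts.

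For nondefinable $g$ we need a covering lemma. Its proof adapts the cap covering method of \cite{ELR}, with a functional version of Macbeath regions. A related estimate for differences of convex functions appears in \cite{FPR}. What matters for us is the thickness $\rho^2$ in \eqref{U}.

\begin{Lemma}[Covering the segments of $\partial g^*$]\label{cover}
Let $V\subset\R^n$ be a subspace of dimension $\nu\ge1$, and let $R\ge1$. Let $B_R$ be the set of $(y,w)\in V\times V$ such that $\|y\|\le R$, $\|w\|=1$, and, for some $x\in\R^n$, both points $x\pm\frac2Rw$ belong to $\partial g^*(y)$ and have norm at most $R$. There is a constant $C$ such that, for every $\rho\in(0,1)$, the set $B_R$ is covered by at most $C\rho^{1-\nu}$ sets
\begin{equation}\label{U}
U_j=\big\{(y,w)\,\big|\,\|y-y_j\|\le3\rho,\ \|w-w_j\|\le\rho,\ |\la w_j,y-y_j\ra|\le8R\rho^2\big\}.
\end{equation}
\end{Lemma}
\begin{proof}
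Assume $B_R\ne\emptyset$. Put $\delta=1/R$ and let $\Pi$ be the orthogonal projector onto $V$. All volumes are taken in $V$. The function
\[
G(u)=\min_{\|x\|\le R}\big\{g(x)+\tfrac12\|u-\Pi x\|^2\big\},\qquad u\in V,
\]
is a Moreau envelope. Hence it is finite and convex, with $1$-Lipschitz gradient. It follows that
\[
M(u)=\{v\in V\,|\,G(u+v)+G(u-v)-2G(u)\le2\rho^2\}
\]
is convex and symmetric and contains the ball of radius $\rho$ about $0$.

Choose successively $(y_j,w_j)\in B_R\setminus\bigcup_{i<j}U_i$, with points $x_j$ as in the definition of $B_R$. It suffices to bound the length $N$ of any such finite sequence. Define
\begin{align*}
H_j(u)&=G(u)-\la y_j,u\ra+g^*(y_j)+\tfrac12\|y_j\|^2\\
&=\min_{\|x\|\le R}\big\{g(x)+g^*(y_j)-\la y_j,x\ra+\tfrac12\|u-y_j-\Pi x\|^2\big\}\ \ge\ 0.
\end{align*}
This function has the same second differences as $G$. It vanishes at $a_j=y_j+\Pi x_j$ and at $a_j\pm2\delta w_j$. The convex set $S_j=\{H_j\le\rho^2\}$ has nonempty interior and lies in the ball of radius $2R+2$. Put $S_j'=\frac12(a_j+S_j)\subset S_j$.

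Let $u\in S_j'$. Then $u\pm\delta w_j\in S_j$. Also $\|\nabla H_j\|^2\le2H_j$, because $H_j\ge0$ has $1$-Lipschitz gradient. Therefore
\begin{equation}\label{c1}
\delta w_j\in M(u),\qquad\|\nabla G(u)-y_j\|\le\sqrt2\,\rho.
\end{equation}
For $v\in M(u)$ we have $H_j(u\pm v)\le2H_j(u)+2\rho^2\le4\rho^2$. Convexity gives $\{H_j\le4\rho^2\}\subset a_j+4(S_j-a_j)$. Together with the gradient inequality, this yields
\begin{equation}\label{c2}
\vol M(u)\le8^\nu\vol S_j',\qquad|\la\nabla G(u)-y_j,v\ra|\le4\rho^2\quad\mbox{for all }v\in M(u).
\end{equation}

Now suppose $u\in S_i'\cap S_j'$ with $i<j$. By \eqref{c1}, $\|y_j-y_i\|\le3\rho$. Applying \eqref{c2} to both indices with $v=\delta w_i$ gives $|\la w_i,y_j-y_i\ra|\le8R\rho^2$. Since $(y_j,w_j)\notin U_i$, we must have $\|w_j-w_i\|>\rho$. Thus, for fixed $u$, the sectors
\[
\{sw\,|\,0<s\le\delta/2,\ w\in V,\ \|w\|=1,\ \|w-w_j\|\le\rho/2\},\qquad j\mbox{ such that }u\in S_j',
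\]
are disjoint. They lie in $M(u)$, since this convex set contains $\delta w_j$ and the ball of radius $\rho$. Each has volume at least $c\rho^{\nu-1}$, where $c>0$ depends only on $R$ and $\nu$. Hence $u$ lies in at most $c^{-1}\rho^{1-\nu}\vol M(u)$ of the sets $S_j'$. By \eqref{c2},
\[
\sum_{j=1}^N\frac{{\bf1}_{S_j'}(u)}{\vol S_j'}\le8^\nu c^{-1}\rho^{1-\nu}\qquad\mbox{for all }u\in V.
\]
Integration over the ball of radius $2R+2$ gives $N\le C\rho^{1-\nu}$.
\end{proof}

Here is our main result. Its definable case rests on a Sard-type argument, in the spirit of the genericity theorems of \cite{AS,BDL}.

\begin{Theorem}[Reduced radial cone criterion]\label{main}
Let $(\Phi_t)_{t\in T}$ be a family and let $g$ be proper, l.s.c., and convex. Put
\[
\cN_t(\lm)=\begin{cases}\cK_t(\lm)&\mbox{if $g$ is definable},\\ \cK_t(\lm)\cup\cE_t(\lm)&\mbox{otherwise}.\end{cases}
\]
There is a set $T_0\subset T$ of Hausdorff dimension at most $p-\frac12$, and at most $p-1$ if $g$ is definable, such that
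\begin{equation}\label{incl}
\Ker\Phi_t\cap\cP(\Phi_t^*\lm)\subset\cN_t(\lm)\qquad\mbox{for all }t\in T\setminus T_0,\ \lm\in\R^m.
\end{equation}
Consequently, for $\Phi=\Phi_t$ with $t\in T\setminus T_0$ and for all $b$ and $f$, a solution $\ox$ of \eqref{P} or \eqref{CP} with multiplier $\lm$ is unique if and only if
\begin{equation}\label{crit}
\cN_t(\lm)\cap\cR_{\partial g^*(\Phi_t^*\lm)}(\ox)=\{0\}.
\end{equation}
\end{Theorem}
\begin{proof}
Under \eqref{incl}, the intersections in \eqref{old} and \eqref{crit} coincide. So the last assertion follows from Lemma~\ref{sol}. Let $T_0$ be the set of $t$ at which the inclusion in \eqref{incl} fails for some $\lm$.

{\em Case 1: $g$ is definable.} Then $T_0$ is definable, and by (D2) it suffices to show that its interior is empty. Suppose otherwise. By (D3), there are definable maps $\lm,x_1,x_2$ on an open ball such that, with $y(t)=\Phi_t^*\lm(t)$ and $w(t)=x_1(t)-x_2(t)$,
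\[
x_1(t),x_2(t)\in\partial g^*(y(t)),\qquad\Phi_tw(t)=0,\qquad\beta_t(\lm(t),w(t))\ne0.
\]
By (D4), we may assume that $\lm$ and $g^*\circ y$ are $C^1$. Fix $t$. For $k=1,2$, the function $t'\mapsto g^*(y(t'))-\la x_k(t),y(t')\ra$ is minimal at $t$, so its gradient vanishes there. Subtracting the two gradients gives
\begin{equation}\label{chain}
0=Dy(t)^*w(t)=\beta_t(\lm(t),w(t))+D\lm(t)^*\Phi_tw(t)=\beta_t(\lm(t),w(t)),
\end{equation}
a contradiction.

{\em Case 2: $g$ is not definable.} Fix a coordinate subspace $V$ of dimension $\nu\ge1$. Let $I$ be the set of $(t,y,w)\in T\times V\times V$ such that
\[
\|w\|=1,\qquad\Phi_tw=0,\qquad\dim T(y,w)\le p-\nu+1,
\]
and such that $y=\Phi_t^*\lm$ and $\beta_t(\lm,w)\ne0$ for some $\lm$. This set does not involve $g$ and is definable. Choose $\lm=\lm(t,y,w)$ definably on $I$, and put $\pi(t,y,w)=(y,w)$.

Every $t\in T_0$ is the first component of a point of $I\cap\pi^{-1}(B_R)$ for some $V$ and some integer $R$. Indeed, take a unit vector $w$ violating \eqref{incl}, and let $V$ be spanned by the coordinates in the supports of $y$ and $w$. Since $w\in\cP(y)$, the set $\partial g^*(y)$ contains a segment parallel to $w$, so $(y,w)\in B_R$ for large $R$.

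By (D4), $I$ splits into finitely many $C^1$ manifolds on which $\lm$ is $C^1$ and $\pi$ has constant rank. The fibers of $\pi$ in $I$ have dimension at most $p-\nu+1$. By the constant rank theorem, $I$ is therefore a countable union of compact sets $Q=\chi([0,1]^r\times[0,1]^s)$ with $s\le p-\nu+1$, where $\chi$ and $\lm\circ\chi$ are Lipschitz and
\begin{equation}\label{chart}
\|\pi(\chi(u,v))-\pi(\chi(u',v'))\|\ge c\|u-u'\|
\end{equation}
for some $c>0$. Fix $Q$ and $R$. It remains to bound the dimension of the projection of $Q\cap\pi^{-1}(B_R)$ to $T$. Below, $\rho$ is small and all constants are independent of $\rho$.

Cover $B_R$ by the sets $U_j$ of Lemma~\ref{cover}, and divide $[0,1]^s$ into $O(\rho^{-s})$ cubes of side at most $\rho$. This covers $Q\cap\pi^{-1}(B_R)$ by $O(\rho^{1-\nu-s})=O(\rho^{-p})$ pieces. By \eqref{chart}, both $t$ and $\lm$ vary by $O(\rho)$ on each piece. Let $(t,y,w)$ and $(t',y',w')$ lie in the same piece, with multipliers $\lm$ and $\lm'$. From \eqref{U},
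\[
|\la w,y'-y\ra|\le|\la w_j,y'-y\ra|+\|w-w_j\|\,\|y'-y\|\le(16R+6)\rho^2.
\]
On the other hand, $\Phi_tw=0$ and Taylor's formula give
\[
\la w,y'-y\ra=\la\lm',(\Phi_{t'}-\Phi_t)w\ra=\la\beta_t(\lm,w),t'-t\ra+O(\rho^2).
\]
By compactness, $\|\beta_t(\lm,w)\|$ has a positive lower bound on $Q$. Each piece therefore projects into a box in $\R^p$ with one side $O(\rho^2)$ and $p-1$ sides $O(\rho)$. Such a box is covered by $O(\rho^{1-p})$ balls of radius $\rho^2$. The whole projection is thus covered by $O(\rho^{1-2p})$ balls of radius $\rho^2$, and its Hausdorff dimension is at most $p-\frac12$.
\end{proof}

Inclusion \eqref{incl} controls the span of the radial cone. This removes the closedness assumption of \cite[Corollary~3.2]{FNP} in the following situation.

\begin{Corollary}[Strong minima]\label{strong}
Let $\Phi=\Phi_t$ with $t\notin T_0$, let $\ox$ solve \eqref{P} or \eqref{CP} with multiplier $\lm$, and put $y=\Phi^*\lm$. Suppose that $\cN_t(\lm)\cap\cP(y)=\{0\}$ and that $g$ has quadratic growth at $\ox$ for $y$. For \eqref{CP}, suppose also that $f$ is $C^2$ with positive definite Hessian near $\Phi\ox$. Then $\ox$ is a strong solution.
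\end{Corollary}
\begin{proof}
By \eqref{incl}, $\Phi$ is injective on $\cP(y)$. If $x'$ is the projection of $x$ onto $\partial g^*(y)$, it follows that $\|x'-\ox\|\le C\|\Phi(x'-\ox)\|$. Hence
\[
\|x-\ox\|\le C'\big(\dist(x;\partial g^*(y))+\|\Phi(x-\ox)\|\big).
\]
Near $\ox$, the brackets in \eqref{gap} dominate positive multiples of the squares of these two terms. For \eqref{P}, the second term is zero.
\end{proof}

The cone $\cE_t(\lm)$ cannot be omitted for general $g$. To see this, we use Whitney's theorem \cite{W}: there are $\psi\in C^2(\R^3)$ and a compact arc $\Gamma$ such that $\nabla\psi=0$ on $\Gamma$ and $\psi(\Gamma)$ is a nondegenerate interval. For the link between segments in convex surfaces and differences of convex functions, see \cite{PZ}.

\begin{Example}[The role of definability]\label{whit}
After a translation and a cutoff, we may assume that $\Gamma\subset\{\lm_1>0\}$ and that $\psi$ has compact support. For large $L$, the function
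\[
h(y)=L\|y\|^2+|y_4-y_1\psi(y_1,y_2,y_3)|
\]
is a maximum of two strongly convex functions on $\R^4$. So $g=h^*$ is finite and convex, and $g^*=h$. Let $\Phi_tx=(x_1+tx_4,x_2,x_3)$ for $t\in\R$. Its kernel is spanned by $w=(-t,0,0,1)$.

Take $\lm\in\Gamma$, $t=\psi(\lm)$, and $y=\Phi_t^*\lm=(\lm,t\lm_1)$. Then $\partial g^*(y)=2Ly+[-1,1]w$. Thus $\ox=2Ly$ is a nonunique solution of \eqref{P} with $b=\Phi_t\ox$. Yet $\cK_t(\lm)=\{0\}$, because $\beta_t(\lm,w)=\lm_1\ne0$. This happens for a whole interval of values of $t$.

Here $T(y,w)=\{t\}$. Hence the bound $p-\nu+2$ in \eqref{E} cannot be raised to $p-\nu+4$. We do not know whether $p-\nu+3$ is admissible.\hfill$\triangle$
\end{Example}

\subsection{Nuclear norm case}

Let $g=\|\cdot\|_*$ on $\R^{n_1\times n_2}$. This function is semialgebraic and has quadratic growth at every point for every subgradient \cite{ZS,CDZ}. Suppose that $Y$ has spectral norm at most $1$. Let the columns of $U_1$ and $V_1$ be its left and right singular vectors for the singular value $1$. Then $\partial g^*(Y)=\{U_1SV_1^T\,|\,S\succeq0\}$; see \cite[Lemma~3.4]{FNP}. If $W=U_1SV_1^T$ with $S$ symmetric, then $YW^T=U_1SU_1^T$. Consequently,
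\begin{equation}\label{YW}
W\in\cP(Y),\quad YW^T=0\qquad\Longrightarrow\qquad W=0.
\end{equation}

\begin{Corollary}[Uniqueness for low-rank problems with a generic factor]\label{nuc}
Let $\Psi:\R^{d\times n_2}\to\R^m$ be any linear map, and put $\Phi_AX=\Psi(AX)$. For almost every $A\in\R^{d\times n_1}$, the following hold with $g=\|\cdot\|_*$ and $\Phi=\Phi_A$.
\begin{itemize}
\item[\rm(i)] For every $b\in\Im\Phi_A$, problem \eqref{P} has exactly one solution, and it is strong.
\item[\rm(ii)] For every loss $f$ that is $C^2$ with positive definite Hessian on ${\rm int}(\dom f)$, each solution $\bar X$ of \eqref{CP} with $\Phi_A\bar X\in{\rm int}(\dom f)$ is unique and strong.
\end{itemize}
\end{Corollary}
\begin{proof}
Put $\Lambda=\Psi^*\lm$. Then $Y=\Phi_A^*\lm=A^T\Lambda$ and $\beta_A(\lm,W)=\Lambda W^T$. Every $W\in\cK_A(\lm)$ thus satisfies $YW^T=0$. By \eqref{YW}, $\cK_A(\lm)\cap\cP(Y)=\{0\}$. Solutions of \eqref{P} exist by coercivity, and multipliers exist in both cases. Apply Theorem~\ref{main} and Corollary~\ref{strong}.
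\end{proof}

\begin{Remark}[Measurement models]
Let $a_i^T$ be the rows of $A$. Corollary~\ref{nuc} covers the rank-one measurements $a_i^TXv_i$ with arbitrary fixed vectors $v_i$. It also covers matrix completion with side information, where an arbitrary set of entries of $AXB^T$ is observed and $B$ is arbitrary. Neither the number of measurements nor the rank of the solution is restricted. Some $A$ must be excluded: for $A$ equal to the identity, \cite[Section~4]{FNP} gives a $2\times2$ problem whose unique solution is not strong.\hfill$\triangle$
\end{Remark}

\section{Families that give solution uniqueness for all regularizers}

In this section $1\le m<n$. We ask when the test for uniqueness can be dropped altogether.

\begin{Definition}[Universal family]
A family is {\em universal} for a class of proper l.s.c.\ convex functions if, for each $g$ in the class and almost every $t\in T$,
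\begin{equation}\label{univ}
\Ker\Phi_t\cap\cP(y)=\{0\}\qquad\mbox{for all }y\in\Im\Phi_t^*\setminus\{0\}.
\end{equation}
\end{Definition}

By Lemma~\ref{sol}, \eqref{univ} holds if and only if, for all data, every solution of \eqref{P} or \eqref{CP} with a nonzero certificate $y$ is unique. The excluded case $y=0$ concerns only the minimizers of $g$. In particular, for a norm, \eqref{univ} means that \eqref{P} has exactly one solution for every $b\in\Im\Phi_t$.

\subsection{Definable regularizer}

The following construction gives a converse to Theorem~\ref{main}.

\begin{Lemma}[A norm with prescribed segments]\label{norm}
Let $\Sigma$ be an embedded $C^2$ submanifold of the unit sphere. Let $S\subset\Sigma$ be nonempty and compact, with $S\cap(-S)=\emptyset$. For the norm
\[
g(x)=\max\Big\{\tfrac12\|x\|,\ \max_{y'\in S}|\la y',x\ra|\Big\}
\]
and any $y\in S$, the subspace $\cP(y)$ contains every $w$ orthogonal both to $y$ and to the tangent space of $\Sigma$ at $y$.
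\end{Lemma}
\begin{proof}
Since $\Sigma$ is $C^2$, we have $|\la w,y'\ra|=|\la w,y'-y\ra|\le C\|y'-y\|^2$ for $y'\in\Sigma$ near $y$. After enlarging $C$, this holds on all of $S$. For small $|s|$ and all $y'\in S$, it follows that
\[
\la y',y+sw\ra\le1-\big(\tfrac12-C|s|\big)\|y'-y\|^2\le1.
\]
As $-y\notin S$ and $S$ is compact, we also have $\la y',y+sw\ra\ge-1$ on $S$ and $\|y+sw\|\le2$ for small $|s|$. Thus $g(y+sw)=1=\la y,y+sw\ra$. Since $\la y,\cdot\ra\le g$, this gives $y+sw\in\partial g^*(y)$ for all small $|s|$.
\end{proof}

\begin{Theorem}[Characterization of universal families]\label{class}
For a family of surjective operators, the following are equivalent.
\begin{itemize}
\item[\rm(i)] It is universal for all definable proper l.s.c.\ convex functions.
\item[\rm(ii)] It is universal for all definable norms.
\item[\rm(iii)] For almost every $t$, the bilinear map $\beta_t:\R^m\times\Ker\Phi_t\to\R^p$ is nonsingular.
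\end{itemize}
\end{Theorem}
\begin{proof}
Condition (iii) says that, for almost every $t$, $\cK_t(\lm)=\{0\}$ whenever $\lm\ne0$. So (iii) implies (i) by \eqref{incl}. Clearly (i) implies (ii).

Suppose that (iii) fails. The set of $t$ at which $\beta_t$ is singular is definable and not null, so it contains an open ball. By (D3) and the injectivity of $\Phi_t^*$, we can select $\lm(t)$ and $w(t)\ne0$ definably on this ball so that
\[
\Phi_tw(t)=0,\qquad\beta_t(\lm(t),w(t))=0,\qquad y(t)=\Phi_t^*\lm(t)\mbox{ has norm }1.
\]
By (D4), we may assume that $\lm$ is $C^2$ and that $y$ has constant rank. By the constant rank theorem, $y$ maps a smaller open set $O$ onto an embedded $C^2$ submanifold $\Sigma$ of the sphere, with tangent spaces $\Im Dy(t)$. The chain rule, as in \eqref{chain}, gives $Dy(t)^*w(t)=0$. Moreover, $\la y(t),w(t)\ra=0$.

Let $S$ be the image under $y$ of a closed ball in $O$, small enough that $S\cap(-S)=\emptyset$. The norm of Lemma~\ref{norm} is then definable, and $w(t)\in\Ker\Phi_t\cap\cP(y(t))$ throughout that ball. Hence (ii) fails.
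\end{proof}

\begin{Example}[A family that is universal only under definability]
Identify $\R^4$ with the quaternions, and define $\Phi_t:\R^8\to\R^4$ by $\Phi_t(x',x'')=x'+tx''$ for $t\in\R^4$. Then $\Phi_t^*\lm=(\lm,\bar t\lm)$ and $\beta_t(\lm,w)=\lm\overline{w''}$. A nonzero $w\in\Ker\Phi_t$ has $w''\ne0$. By Theorem~\ref{class}, the family is universal for all definable convex functions.

It is not universal for all norms. For $s\in\R^3$, let $y(s,t)$ be the unit vector in the direction of $\Phi_t^*(1,s)$. This map is a diffeomorphism of $\R^3\times\R^4$ onto an open hemisphere. With Whitney's $\psi$ and $\Gamma$, put
\[
\Sigma=\{y(s,t)\,|\,t_1=\psi(s)\},\qquad S=\{y(s,t)\,|\,s\in\Gamma,\ t\in\{\psi(s)\}\times[0,1]^3\}.
\]
At a point $y=y(s,t)\in S$, the vectors $\partial y/\partial s_i$ are tangent to $\Sigma$ because $\nabla\psi(s)=0$. Together with $y$, they span $\Im\Phi_t^*$. A unit normal $w$ to $\Sigma$ within the sphere therefore lies in $\Ker\Phi_t$. For the norm of Lemma~\ref{norm}, condition \eqref{univ} thus fails at every $t\in\psi(\Gamma)\times[0,1]^3$.\hfill$\triangle$
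\end{Example}

\subsection{General regularizer}

We now give two families for which both sets \eqref{K} and \eqref{E} are trivial. Reversing the order of the rows turns the Hankel matrices in (i) into Toeplitz matrices.

\begin{Theorem}[Convolutions and column rescalings]\label{struct}
Let $A\in\R^{m\times n}$.
\begin{itemize}
\item[\rm(i)] The family $\Phi_t=A+(t_{i+j-1})_{i\le m,\,j\le n}$, $t\in\R^{m+n-1}$, is universal for all proper l.s.c.\ convex functions.
\item[\rm(ii)] Suppose that $A$ has rank $m$. The family $\Phi_t=A\,{\rm Diag}(t)$, $t\in(0,\infty)^n$, is universal for all proper l.s.c.\ convex functions if and only if all $m\times m$ minors of $A$ are nonzero.
\end{itemize}
\end{Theorem}
\begin{proof}
By Theorem~\ref{main}, a family is universal for all these functions provided that
\begin{equation}\label{check}
\beta_t(\lm,w)\ne0\qquad\mbox{and}\qquad\dim T(y,w)\le p-\nu(y,w)+1
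\end{equation}
whenever $y=\Phi_t^*\lm\ne0$ and $0\ne w\in\Ker\Phi_t$.

(i) Let $F_k$ be the space of real binary forms of degree $k$. Identify $\R^m$ with $F_{m-1}$ and $\R^n$ with $F_{n-1}$. Regard $t$ as a linear functional on $F_{m+n-2}$, a space of dimension $p=m+n-1$. Then $\la\lm,\Phi_tw\ra=\la\lm,Aw\ra+t(\lm w)$. So $\beta_t(\lm,w)$ is the product $\lm w$, which is nonzero.

Fix nonzero $y$ and $w$. We bound the dimension of the set of pairs $(\lm,t)$ with $\Phi_t^*\lm=y$ and $\Phi_tw=0$. For fixed $\lm\ne0$, these equations prescribe $t$ on the subspace $\lm F_{n-1}+wF_{m-1}$. Write $\lm=q\lm_0$ and $w=qw_0$, where $q$ is the greatest common divisor and has degree $k$. Then
\[
\lm F_{n-1}\cap wF_{m-1}=q\lm_0w_0F_k.
\]
The sum of the two spaces therefore has dimension $m+n-(k+1)=p-k$, and $t$ ranges over a set of dimension at most $k$. Up to scaling, $w$ has only finitely many divisors. Hence the forms $\lm$ with a given $k$ lie in finitely many subspaces $qF_{m-1-k}$, each of dimension $m-k$. By (D1), $\dim T(y,w)\le m=p-n+1$, and \eqref{check} follows.

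(ii) Write $\circ$ for the entrywise product, so that $\beta_t(\lm,w)=(A^T\lm)\circ w$. Suppose that the minor on a column set $J$ vanishes. Then $A^T\lm$ vanishes on $J$ for some $\lm\ne0$. For every $t$, there is also a nonzero $w\in\Ker\Phi_t$ supported on $J$. Thus $\beta_t$ is always singular, and Theorem~\ref{class} rules out universality.

Conversely, suppose that all maximal minors are nonzero. Even over $\mathbb C$, a nonzero $a\in\Im A^T$ has at most $m-1$ zero entries, and a nonzero $z\in\Ker A$ has at least $m+1$ nonzero entries. Hence $a\circ z\ne0$. Taking $a=A^T\lm$ and $z=t\circ w$ gives $\beta_t(\lm,w)\ne0$.

It also follows that $([a],[z])\mapsto[a\circ z]$ is defined on the whole product of the two complex projective spaces. Its fibers are finite. Indeed, the fiber over $[u]$ is a closed subvariety of the Segre variety. If $u_i\ne0$, it misses the hyperplane $a_iz_i=0$, whereas a projective variety of positive dimension meets every hyperplane.

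Now fix nonzero $y$ and $w$. Each $t\in T(y,w)$ gives vectors $a=(y_i/t_i)_i\in\Im A^T$ and $z=t\circ w\in\Ker A$ with $a\circ z=y\circ w$. By the finiteness just proved, these pairs lie on finitely many curves $s\mapsto(sa_0,z_0/s)$. The pair $(a,z)$ determines $t_i$ whenever $(y_i,w_i)\ne(0,0)$. Therefore $\dim T(y,w)\le1+n-\nu(y,w)$, which is \eqref{check}.
\end{proof}

We conclude with the number of parameters that universality requires. Nonsingular bilinear maps also govern a different quantity, the number of measurements in generalized phase retrieval \cite{WX}.

\begin{Corollary}[Least number of parameters]\label{least}
Consider families of surjective $m\times n$ operators.
\begin{itemize}
\item[\rm(i)] The least $p$ for which some family is universal for all definable proper l.s.c.\ convex functions is $m\#(n-m)$. In particular, for $n=2m$, a universal family with $m$ parameters exists if and only if $m\in\{1,2,4,8\}$.
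\item[\rm(ii)] Some family with $p=n-1$ is universal for all proper l.s.c.\ convex functions. No smaller $p$ is possible if $\binom{n-2}{m-1}$ is odd. This is the case for every $m$ when $n-1$ is a power of two.
\end{itemize}
\end{Corollary}
\begin{proof}
(i) The lower bound follows from Theorem~\ref{class}. Conversely, let $(\lm,z)\mapsto(\lm^TA_iz)_{i\le p}$ be nonsingular on $\R^m\times\R^{n-m}$, and put $\Phi_t(x',x'')=x'+\sum_it_iA_ix''$. A nonzero $w\in\Ker\Phi_t$ has $w''\ne0$, and $\beta_t(\lm,w)=(\lm^TA_iw'')_{i\le p}$. So Theorem~\ref{class}(iii) holds.

(ii) Apply Theorem~\ref{struct}(ii) to a Vandermonde matrix with distinct nodes. Condition \eqref{univ} is invariant under positive scaling of $t$. By Fubini's theorem, it therefore holds for almost every $t$ with $t_n=1$. If $p\le n-2$ were possible, part (i) would give a nonsingular bilinear map $\R^m\times\R^{n-m}\to\R^{n-2}$. Hopf's theorem would then force $\binom{n-2}{m-1}$ to be even. Finally, all coefficients $\binom{2^k-1}{j}$ with $0\le j\le 2^k-1$ are odd.
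\end{proof}

\end{document}
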